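# THE EXACT COST OF LIPSCHITZ NOISE IN NON-SMOOTH BLACK-BOX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a non-smooth convex function whose values are corrupted by an adversarial $\Delta$-Lipschitz noise, and ask how the noise affects the speed of convergence before the error floor is reached. We compute the minimax error after $N$ iterations exactly, in the limit of large dimension. It is given by a scalar recursion and is attained with $2d$ oracle calls per iteration. No randomized method with subexponentially many calls does better. The distance to the floor decreases as $1/N$, although the noise-free error decreases only as $1/\sqrt N$. We also find the oracle complexity, up to absolute constants, in every dimension $d\geqslant2$ and at every admissible noise level. Finally, we give an accelerated smoothing scheme whose complexities are the noise-free ones with the accuracy $\varepsilon$ replaced by $\sqrt{\varepsilon^2-\Delta^2R^2}$, where $R$ bounds the distance to a solution.

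*Key words and phrases*: black-box optimization, Lipschitz noise, maximum noise level, exact minimax error.

## §1. Introduction

A systematic error in the values of a function does not disappear when an evaluation is repeated, so it limits the accuracy of every method. We study such errors for the problem

$$\min_{x\in Q\subseteq\mathbb R^d}\{f(x):=\mathbb E_{\xi}f(x,\xi)\},\tag{1}$$

where $f$ is convex and $M$-Lipschitz, a solution lies within distance $R$ of the starting point, and only the values $f(x,\xi)+\delta(x)$ are observed. Gradient-free methods for (1) are compared by the number of iterations $N$, the number of oracle calls $T$, and the largest noise level $\Delta$ compatible with accuracy $\varepsilon$. Without noise, the smoothing scheme of [3] has $N=\mathcal O(d^{1/4}MR/\varepsilon)$ and $T=\mathcal O(dM^2R^2/\varepsilon^2)$. This order of $T$ is optimal [12, 13].

Noise bounded in absolute value is treated in [4, 5]. For $\Delta$-Lipschitz noise, Lobanov and Gasnikov [1] showed that the smoothing scheme keeps its complexities when $\Delta\lesssim\varepsilon/(R\sqrt d)$. The same level appears for saddle point problems in [2], together with a necessary condition of order $\varepsilon$. For highly smooth convex functions, Loginov et al. [6] recently proved that the admissible level is of order $\varepsilon$, with no dependence on the dimension. The bounds in these works add a noise term to the noise-free error, as is also usual for inexact gradients [7, 8, 9]. Concerning exact constants in the non-smooth case, the minimax error of deterministic methods with $N$ exact subgradients is $MR/\sqrt{N+1}$ [11]. Gösgens and van Parys [10] allow subgradient errors with a total budget over the run, and obtain nearly matching bounds for a restricted class of first-order methods.

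In [1] the maximum noise level is viewed as a threshold below which the noise does not affect convergence. We ask how the three criteria depend on one another:

*How many iterations and oracle calls does a given level of Lipschitz noise cost? Equivalently, what is the maximum noise level for a given budget?*

For iterations the answer is exact. Put $m:=\sqrt{M^2-\Delta^2}$ and

$$\rho_0=\frac1M,\qquad \rho_{k+1}^2=\rho_k^2+\frac{(1-\Delta\rho_k)^2}{m^2},\qquad \varepsilon_N:=\frac R{\rho_N}.\tag{2}$$

In large dimension the minimax error after $N$ iterations is $\varepsilon_N$ (Theorem 1). Up to an additive logarithmic term, accuracy $\varepsilon>\Delta R$ therefore takes

$$K(\varepsilon):=\frac{m^2R^2}{\varepsilon^2}\,\Phi\Big(\frac{\Delta R}{\varepsilon}\Big)\ \text{ iterations},\qquad \Phi(\theta):=\frac2{\theta^2}\Big(\frac\theta{1-\theta}+\ln(1-\theta)\Big),\tag{3}$$

where $\Phi(0)=1$. With $T$ oracle calls, the *square* of the minimax error is $\Delta^2R^2+\Theta(m^2R^2\min\{1,d/T\})$ (Theorem 2). Thus the cost grows as $(\varepsilon-\Delta R)^{-1}$ near the floor, whereas an additive bound gives $(\varepsilon-\Delta R)^{-2}$ even with the best constant. Theorem 3 extends the result of [1], in the Euclidean setup, to all $\Delta<\varepsilon/R$.

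We use several known tools: finite differences along a random basis [6], chains of randomly rotated affine functions [14, 15], flattening of small inner products [16], local smoothing of a maximum [17], the Gaussian instances of [12], and the accelerated stochastic method of [18]. The new elements are the recursion (2), the step sizes and weights of the two methods, and a hard instance in which one fixed Lipschitz function is as harmful as gradient errors chosen during the run.

## §2. Notation and Assumptions

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $B_2^d(r)$ and $S_2^d(r)$ for the ball and the sphere of radius $r$ centered at the origin, and $\Pi_Q$ for the projection onto $Q$. Throughout, $d\geqslant2$, the starting point is $x^0=0$, and $Q$ is a closed convex set containing $B_2^d(R)$, for example the ball itself or $\mathbb R^d$. The upper bounds need only $0\in Q$.

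*Assumptions on the objective function.*

**Assumption 1.** *Each function $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $\mathbb R^d$, and $\mathbb E M^2(\xi)\leqslant M^2$.*

**Assumption 2.** *The function $f$ is convex and attains its minimum $f^*$ over $Q$ at a point $x_*$ with $\|x_*\|\leqslant R$.*

*Assumptions on the deterministic noise.*

**Definition 1** (Zero-order oracle). *A call at a point $x$ with a sample $\xi$ returns $f_\delta(x,\xi):=f(x,\xi)+\delta(x)$.*

**Assumption 3.** *The function $\delta$ is fixed before the run and is $\Delta$-Lipschitz on $\mathbb R^d$, where $0\leqslant\Delta<M$.*

If $\Delta\geqslant M$, the noise can cancel the objective, so this case is of no interest.

**Definition 2** (Minimax error). *In one iteration a method submits finitely many groups of points. They may depend on earlier answers, on internal randomness, and on $M,R,\Delta$. Each group is evaluated with its own fresh sample $\xi$. We put*

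$$\mathcal E_d(N,T):=\inf\,\sup\ \mathbb E f(\hat x)-f^*.$$

*The infimum is over methods that always stop after at most $N$ iterations and $T$ calls and return a point $\hat x\in Q$. The supremum is over instances satisfying Assumptions 1–3.*

Our methods use only groups of two points, lying within the smoothing radius of $Q$. Our lower bounds allow arbitrary groups anywhere in $\mathbb R^d$.

## §3. Idea of the scheme

Let $\tilde e$ and $e$ be uniform on $B_2^d(1)$ and $S_2^d(1)$, respectively. For $\gamma>0$ and a function $\phi$ put

$$\phi_\gamma(x):=\mathbb E\,\phi(x+\gamma\tilde e),\qquad D\phi(x,e):=\frac{\phi(x+\gamma e)-\phi(x-\gamma e)}{2\gamma}.$$

The vector $d\,D\phi(x,e)\,e$ is the usual $l_2$ randomization. The following facts are standard.

**Lemma 1** ([19], [3]; see also [1, Lemmas 1–3, 5]). *Let $\phi$ be $G$-Lipschitz. Then $\nabla\phi_\gamma(x)=\mathbb E[d\,D\phi(x,e)\,e]$. This gradient has norm at most $G$ and is $(\sqrt dG/\gamma)$-Lipschitz. If $\phi$ is convex, then $\phi_\gamma$ is convex and $\phi\leqslant\phi_\gamma\leqslant\phi+\gamma G$.*

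An exact result needs the exact constant in the second moment. The Poincaré inequality on the sphere, used in [6], gives $G^2/(d-1)$. The classical Steklov trace inequality gives the sharp value.

**Lemma 2** (Second moment). *If $\phi$ is $G$-Lipschitz, then $\mathbb E\,(D\phi(x,e))^2\leqslant G^2/d$.*

**Proof.** The function $w=D\phi(x,\cdot)$ is odd and $G$-Lipschitz on the unit ball $B$. On $\partial B$ expand it in spherical harmonics, $w=\sum_{k\geqslant1}Y_k$. Its harmonic extension has Dirichlet energy $\sum_k k\int_{\partial B}Y_k^2$, and this is the least energy of any extension. Hence

$$\int_{\partial B}w^2\leqslant\int_B\|\nabla w\|^2\leqslant G^2|B|=\frac{G^2}{d}|\partial B|.\qquad\square$$

Draw a uniformly random orthonormal basis $e_1,\dots,e_d$ and independent samples $\xi_1,\dots,\xi_d$. With $2d$ calls we compute

$$g(x):=\sum_{i=1}^d\frac{f_\delta(x+\gamma e_i,\xi_i)-f_\delta(x-\gamma e_i,\xi_i)}{2\gamma}\,e_i=h(x)+p(x),\tag{4}$$

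where $h$ is the contribution of $f(\cdot,\xi_i)$ and $p$ is that of $\delta$. The summands are orthogonal, so Lemmas 1 and 2 give

$$\mathbb E h(x)=\nabla f_\gamma(x),\qquad \mathbb E\|h(x)\|^2\leqslant M^2,\qquad \mathbb E\|p(x)\|^2\leqslant\Delta^2.\tag{5}$$

The idea behind (2) is that the noise can hide a gap of only $\Delta r$ at distance $r$ from the solution. As long as the gap exceeds $\varepsilon>\Delta R$, the method moves closer to the solution, the noise becomes less harmful, and longer steps become safe. The number $\varepsilon\rho_k$ will be the largest distance from which accuracy $\varepsilon$ can be reached in $k$ iterations.

From the expansion $\Phi(\theta)=\sum_{j\geqslant0}\frac{2(j+1)}{j+2}\theta^j$ we have

$$1\leqslant(1-\theta)\Phi(\theta)\leqslant2\quad(0\leqslant\theta<1),\qquad \lim_{\theta\to1}(1-\theta)\Phi(\theta)=2.\tag{6}$$

**Lemma 3** (Recursion). *The sequence $\rho_k$ increases, $\Delta\rho_k<1$, and $MR/\sqrt{N+1}\leqslant\varepsilon_N\leqslant MR$. Moreover,*

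$$N+1\leqslant K(\varepsilon_N)\leqslant N+8+4\ln(N+1),\qquad \varepsilon_N^2-\Delta^2R^2\leqslant\frac{4m^2R^2}{N+1}.\tag{7}$$

**Proof.** Put $u_k=1-\Delta\rho_k$ and $\lambda_k=\Delta u_k/(2m^2\rho_k)$. We have $\rho_k\geqslant1/M$ and $u_k\leqslant u_0=(M-\Delta)/M$. If $u_k>0$, then $\lambda_k\leqslant\Delta/(2(M+\Delta))\leqslant1/4$. Since $\rho_{k+1}-\rho_k\leqslant u_k^2/(2m^2\rho_k)$, we get $u_{k+1}\geqslant(1-\lambda_k)u_k>0$. Thus all $u_k$ are positive, and $0<\rho_{k+1}^2-\rho_k^2\leqslant u_0^2/m^2\leqslant1/M^2$. This proves the first assertions.

Next,

$$H_k:=K(\varepsilon_k)=m^2\rho_k^2\,\Phi(\Delta\rho_k)=\int_0^{\rho_k}\frac{2m^2r\,dr}{(1-\Delta r)^2}.$$

Bounding the denominator on $[\rho_k,\rho_{k+1}]$ gives

$$1\leqslant H_{k+1}-H_k\leqslant(1-\lambda_k)^{-2}\leqslant1+4\lambda_k.$$

By (6), $1\leqslant H_0\leqslant4$ and $H_k\leqslant2m^2\rho_k^2/u_k$. Hence $H_k\geqslant k+1$ and $\lambda_k\leqslant\Delta\rho_k/H_k\leqslant1/(k+1)$. Summation proves the first part of (7). Finally, $\varepsilon_N^2-\Delta^2R^2\leqslant2R^2u_N/\rho_N^2\leqslant4m^2R^2/H_N$. □

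## §4. Main Results

*Iteration complexity.* Fix $N\geqslant0$. In Lemmas 4–6 we write $\varepsilon=\varepsilon_N$ and $r_t=\varepsilon\rho_{N-t}$, so that

$$r_0=R,\qquad r_N=\frac\varepsilon M,\qquad r_t^2=r_{t+1}^2+\frac{(\varepsilon-\Delta r_{t+1})^2}{m^2}.\tag{8}$$

Set $c_0=1$, $\eta_N=\varepsilon/M^2$, and for $t<N$

$$\eta_t=\frac{\varepsilon-\Delta r_{t+1}}{m^2},\qquad q_t=r_{t+1}-\eta_t\Delta=\frac{M^2r_{t+1}-\Delta\varepsilon}{m^2},\qquad c_{t+1}=\frac{c_tq_t}{r_{t+1}}.$$

These numbers are positive because $r_t\geqslant\varepsilon/M$ and $\Delta r_t<\varepsilon$. The method uses a fresh estimate (4) at each step:

$$x^{t+1}=\Pi_Q\big(x^t-\eta_tg(x^t)\big)\quad(0\leqslant t<N),\qquad \hat x=\frac{\sum_{t=0}^Nc_t\eta_tx^t}{\sum_{t=0}^Nc_t\eta_t}.\tag{9}$$

**Lemma 4** (Upper bound). *Under Assumptions 1–3, for every $\gamma>0$ the method (9) satisfies $\mathbb Ef(\hat x)-f^*\leqslant\varepsilon_N+\gamma M$.*

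**Proof.** Put $V_t=\mathbb E\|x^t-x_*\|^2$ and $\Gamma_t=\mathbb Ef_\gamma(x^t)-f_\gamma(x_*)$. By (5) and convexity, for $0\leqslant t\leqslant N$,

$$\mathbb E\|x^t-x_*-\eta_th(x^t)\|^2\leqslant W_t:=V_t-2\eta_t\Gamma_t+\eta_t^2M^2.$$

The vector $h(x^N)$ is needed only in the analysis.

Let $t<N$. Substituting $r_t^2=r_{t+1}^2+\eta_t^2m^2$ and $\varepsilon=\eta_tm^2+\Delta r_{t+1}$ gives the identity

$$r_t^2-2\eta_t\varepsilon+\eta_t^2M^2=q_t^2.\tag{10}$$

Further,

$$V_{t+1}\overset{①}{\leqslant}\big(\sqrt{W_t}+\eta_t\Delta\big)^2\overset{②}{\leqslant}(q_t+\eta_t\Delta)\Big(\frac{W_t}{q_t}+\eta_t\Delta\Big)=r_{t+1}^2+\frac{r_{t+1}}{q_t}(W_t-q_t^2).$$

Here ① uses non-expansiveness of $\Pi_Q$, the Minkowski inequality and (5), and ② is the Cauchy–Schwarz inequality. In view of (10),

$$c_{t+1}(V_{t+1}-r_{t+1}^2)\leqslant c_t(V_t-r_t^2)-2c_t\eta_t(\Gamma_t-\varepsilon).$$

At the last point, the values of $r_N$ and $\eta_N$ give

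$$0\leqslant c_NW_N=c_N(V_N-r_N^2)-2c_N\eta_N(\Gamma_N-\varepsilon).$$

Adding these inequalities, we obtain $2\sum_{t=0}^Nc_t\eta_t(\Gamma_t-\varepsilon)\leqslant V_0-R^2\leqslant0$. By convexity, $\mathbb Ef_\gamma(\hat x)-f_\gamma(x_*)\leqslant\varepsilon$. Lemma 1 completes the proof. □

We turn to the lower bound. Each affine piece of the hard function, except the last, has slope $m$ along one new direction and slope $\Delta$ towards the undiscovered part of the solution. The noise must conceal the second component. Doing so moves the boundaries between the pieces, and for an ordinary maximum this would require a noise with Lipschitz constant of order $M$. We therefore smooth the maximum on a scale much larger than the displacement.

Let $n=N+1\leqslant d$ and $\kappa\in(0,1)$, and put

$$\omega=\frac{\kappa\varepsilon}{3n},\qquad \tau=\frac{\kappa\omega}{4Mn^{3/2}},\qquad \chi(s)=\operatorname{sign}(s)\,(|s|-\tau)_+ .$$

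For a finite vector $v$ let $S(v)=\mathbb E\max_i(v_i-\omega U_i)$, where the $U_i$ are independent and uniform on $[0,1]$. The function $S$ is convex, non-decreasing in each coordinate, and at least $\max_iv_i-\omega/2$. A coordinate that is at least $\omega$ below another one can be deleted without changing $S$.

The gradient $\nabla S(v)$ is the distribution of the maximizing index. The total variation distance between the laws of $v-\omega U$ and $v'-\omega U$ is at most $\|v-v'\|_1/\omega$. Therefore

$$\|\nabla S(v)-\nabla S(v')\|_1\leqslant2\|v-v'\|_1/\omega.\tag{11}$$

Put $a_t=(\varepsilon-\Delta r_{t+1})/m$ for $t<N$, and $a_N=r_N$. By (8), $\sum_{j\geqslant t}a_j^2=r_t^2$. Given orthonormal vectors $b_0,\dots,b_N$, write $z_j=\langle b_j,x\rangle$ and define, for $t<N$,

$$\begin{aligned}
v_t(x)&=\varepsilon-2(t+1)\omega-mz_t-\frac{\Delta}{r_{t+1}}\sum_{j>t}a_jz_j,\\
\tilde v_t(x)&=\varepsilon-2(t+1)\omega-mz_t-\frac{\Delta}{r_{t+1}}\sum_{j>t}a_j\chi(z_j).
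\end{aligned}$$

The last two coordinates are

$$v_N=\tilde v_N=\varepsilon-2n\omega-Mz_N,\qquad v_{N+1}=\tilde v_{N+1}=(1+\kappa)M(\|x\|-R)_+ .$$

The objective is $f=S(v)$, and the observed function is $F=S(\tilde v)$. Call a point $x$ *$t$-blind* if $\|x\|\geqslant3R/\kappa$, or if $|z_j|\leqslant\tau$ for all $j\geqslant t$.

**Lemma 5** (Hard instance).

*(a) The function $f$ is convex, $(1+\kappa)M$-Lipschitz, and has a global minimizer of norm $R$.*

*(b) The noise $\delta=F-f$ is $(1+\kappa)\Delta$-Lipschitz.*

*(c) For each $t<N$ there is a function $F_t$, determined by $b_0,\dots,b_t$, that equals $F$ at all $t$-blind points.*

*(d) At every $N$-blind point, $f(x)-f^*\geqslant(1-\kappa)\varepsilon$.*

**Proof.** (a) The functions $v_0,\dots,v_N$ are affine with gradients of norm $M$, and $v_{N+1}$ is convex and $(1+\kappa)M$-Lipschitz. This gives convexity and the Lipschitz bound. Also $f\geqslant-\omega/2$ everywhere. The point $x_*=\sum_ja_jb_j$ has norm $R$. At this point $v_t=-2(t+1)\omega$ for $t\leqslant N$ and $v_{N+1}=0$, so $f(x_*)=-\omega/2$.

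(b) The map $s\mapsto s-\chi(s)$ is 1-Lipschitz and bounded by $\tau$. Hence each $\tilde v_t-v_t$ is $\Delta$-Lipschitz and bounded by $\Delta\tau\sqrt n$, and $\|\tilde v-v\|_1\leqslant\Delta\tau n^{3/2}$. The function $\delta$ is Lipschitz, and almost everywhere

$$\nabla\delta=\sum_i\partial_iS(\tilde v)\,\nabla(\tilde v_i-v_i)+\sum_i\big(\partial_iS(\tilde v)-\partial_iS(v)\big)\nabla v_i .$$

The first sum is a convex combination of vectors of norm at most $\Delta$. By (11), the second has norm at most $2M\cdot2\Delta\tau n^{3/2}/\omega=\kappa\Delta$.

(c) Define $F_t$ by deleting the coordinates $\tilde v_{t+1},\dots,\tilde v_N$ and omitting the terms with $j>t$ from the remaining sums.

Suppose first that $|z_j|\leqslant\tau$ for all $j\geqslant t$. Then the omitted terms vanish. For $t<s\leqslant N$ we have $\tilde v_s-\tilde v_t\leqslant2M\tau-2\omega\leqslant-\omega$, so the deleted coordinates do not matter.

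Suppose now that $\|x\|\geqslant3R/\kappa$. Then

$$v_{N+1}(x)\geqslant M\|x\|+MR\geqslant M\|x\|+\varepsilon.\tag{12}$$

By the Cauchy–Schwarz inequality, every other coordinate, truncated or not, is at most $\varepsilon+M\|x\|-2\omega$. Thus $F=F_t=v_{N+1}-\omega/2$.

(d) We have $f-f^*\geqslant\max\{v_N,v_{N+1}\}$. If $|z_N|\leqslant\tau$, then $v_N\geqslant\varepsilon-3n\omega=(1-\kappa)\varepsilon$. Otherwise (12) applies. □

**Lemma 6** (Lower bound). *Let $\kappa\in(0,1)$, $n=N+1$, and*

$$d\geqslant N+2592\,(n/\kappa)^6\ln\big(2n(T+1)/\kappa\big).\tag{13}$$

*Then $\mathcal E_d(N,T)\geqslant(1-3\kappa)\varepsilon_N$, even for objectives that do not depend on $\xi$.*

**Proof.** Draw $b_0,\dots,b_N$ uniformly among orthonormal systems. Divide $f$, $F$ and all $F_t$ by $1+\kappa$. By Lemma 5(a, b), the resulting instance satisfies Assumptions 1–3.

Fix the internal randomness of the method. Number its iterations $0,\dots,N-1$, and regard the output as the only point of iteration $N$. Consider an auxiliary run in which iteration $t$ is answered by $F_t$. In this run the points of iteration $t$, and their number, depend only on $b_0,\dots,b_{t-1}$.

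Conditionally on these vectors, each $b_j$ with $j\geqslant t$ is uniform on the unit sphere of a space of dimension at least $d-N$. For a uniform unit vector $b\in\mathbb R^k$ and a fixed unit vector $y$ one has $\mathbb P(|\langle b,y\rangle|>s)\leqslant2e^{-ks^2/2}$ [20, Lemma 2.2]. If $0<\|x\|<3R/\kappa$, then $\tau/\|x\|\geqslant\kappa^3/(36n^3)$, because $\varepsilon\geqslant MR/\sqrt n$. So the probability that some point of some iteration $t$ is not $t$-blind is at most

$$2n(T+1)\exp\Big(-\frac{(d-N)\kappa^6}{2592\,n^6}\Big)\leqslant\kappa.$$

Outside this event the auxiliary run coincides with the true run, by Lemma 5(c) and induction on $t$. Its output is then $N$-blind. By Lemma 5(d), the expected error is at least $(1-\kappa)^2\varepsilon/(1+\kappa)\geqslant(1-3\kappa)\varepsilon$. After averaging over the internal randomness, this bound holds for at least one fixed system $b_0,\dots,b_N$. □

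We can now state the main result.

**Theorem 1** (Exact minimax error). *For all $d\geqslant2$, $N\geqslant0$ and $T\geqslant2dN$ we have $\mathcal E_d(N,T)\leqslant\varepsilon_N$. Under (13) we have $\mathcal E_d(N,T)\geqslant(1-3\kappa)\varepsilon_N$. In particular, if $T_d\geqslant2dN$ and $\ln(T_d+1)=o(d)$, then*

$$\lim_{d\to\infty}\mathcal E_d(N,T_d)=\varepsilon_N.$$

**Proof.** Let $\gamma\to0$ in Lemma 4 and apply Lemma 6. For each fixed $\kappa$, condition (13) with $T=T_d$ holds for all large $d$. □

For $\Delta=0$ this is the classical value $MR/\sqrt{N+1}$. For one iteration it is $R\sqrt{M(M+\Delta)/2}$. The next statement expresses the theorem in terms of each criterion.

**Corollary 1.** *(a) For $\Delta R<\varepsilon<MR$, the least $N$ with $\varepsilon_N\leqslant\varepsilon$ satisfies*

$$K(\varepsilon)-8-4\ln(K(\varepsilon)+1)\leqslant N<K(\varepsilon).$$

*(b) For fixed $\Delta>0$ and $N\to\infty$,*

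$$\varepsilon_N=\Delta R+(2+o(1))\frac{(M^2-\Delta^2)R}{\Delta N}.$$

*(c) For fixed $0<\varepsilon<MR$ and $N\to\infty$, the maximum noise level for $N$ iterations, that is, the largest $\Delta$ with $\varepsilon_N\leqslant\varepsilon$, equals*

$$\frac\varepsilon R-(2+o(1))\frac{M^2R^2-\varepsilon^2}{\varepsilon RN}.$$

**Proof.** The function $K$ decreases, so $K(\varepsilon_{N-1})<K(\varepsilon)\leqslant K(\varepsilon_N)$ in (a), and (7) applies. For the other parts put $\theta=\Delta R/\varepsilon_N$ and rewrite (3) as

$$\varepsilon_N-\Delta R=\frac{m^2R^2}{\varepsilon_N}\cdot\frac{(1-\theta)\Phi(\theta)}{K(\varepsilon_N)}.$$

In (c), $\varepsilon_N$ is continuous in $\Delta$ and exceeds $\Delta R$. So for large $N$ the largest $\Delta$ exists and satisfies $\varepsilon_N=\varepsilon$. In both (b) and (c), (7) gives $K(\varepsilon_N)\sim N$ and $\theta\to1$. It remains to use (6). □

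*Oracle complexity.* We now allow any number of iterations and any dimension. Put $\mathcal E_d(T):=\inf_N\mathcal E_d(N,T)$.

**Theorem 2.** *For all $d\geqslant2$, $T\geqslant1$ and $0\leqslant\Delta<M$,*

$$\frac{m^2R^2}{512}\min\Big\{1,\frac dT\Big\}\leqslant\mathcal E_d(T)^2-\Delta^2R^2\leqslant8m^2R^2\min\Big\{1,\frac dT\Big\}.$$

*The upper bound is attained by the method (9) as $\gamma\to0$.*

**Proof.** For the upper bound take $N=\lfloor T/(2d)\rfloor$ and use Lemma 4, (7), and $\varepsilon_N\leqslant MR$.

For the lower bound let $k=d-1$, $\sigma=m/(2\sqrt k)$ and $\alpha=\frac\sigma2\min\{1,\sqrt{k/T}\}$. Take $a,b\geqslant0$ with $ka^2+b^2=R^2$. Draw $s\in\{\pm1\}^d$ uniformly, let $\xi_i\sim\mathcal N(\alpha s_i,\sigma^2)$ be independent for $i\leqslant k$, and put

$$f(x,\xi)=\sum_{i=1}^k\big(\alpha(|x_i|-a)_+-\xi_ix_i\big)+\Delta|x_d-s_db|,\qquad \delta(x)=-\Delta|x_d-s_db|.$$

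We may take $M^2(\xi)=(\alpha\sqrt k+\|\xi\|)^2+\Delta^2$, whose mean is at most $k(2\alpha+\sigma)^2+\Delta^2\leqslant M^2$. The function $f$ is convex, and $(as_1,\dots,as_k,bs_d)$ is a global minimizer of norm $R$. Moreover,

$$f(x)-f^*\geqslant\alpha a\,\#\{i\leqslant k:s_ix_i\leqslant0\}+\Delta|x_d-s_db|.\tag{14}$$

The answers do not depend on $s_d$. Hence at the output the last term has mean at least $\Delta b$.

Let $P_s$ be the law of the run, and let $s^{(i)}$ be $s$ with the $i$-th sign changed. A group of $l$ points reveals exactly $\Pi\xi$, where $\Pi$ is an orthogonal projector of rank at most $l$. Its contribution to the divergence $\mathrm{KL}(P_s\|P_{s^{(i)}})$ is the $P_s$-mean of $2\alpha^2\Pi_{ii}/\sigma^2$. By the chain rule,

$$\sum_{i=1}^k\mathrm{KL}(P_s\|P_{s^{(i)}})\leqslant\frac{2T\alpha^2}{\sigma^2}\leqslant\frac k2.$$

By the Pinsker and Jensen inequalities, the total variation distance between $P_s$ and $P_{s^{(i)}}$ is at most $1/2$ on average over $i$. Pairing $s$ with $s^{(i)}$, we see that the count in (14) has mean at least $k/4$ at the output.

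The expected error is thus at least $k\alpha a/4+\Delta b$. For the best $a,b$ this equals $R\sqrt{k\alpha^2/16+\Delta^2}$. Finally,

$$\frac{k\alpha^2}{16}=\frac{m^2}{256}\min\Big\{1,\frac kT\Big\}\geqslant\frac{m^2}{512}\min\Big\{1,\frac dT\Big\}.\qquad\square$$

Put $\bar\varepsilon:=\sqrt{\varepsilon^2-\Delta^2R^2}$. By Theorem 2, accuracy $\varepsilon$ takes $\Theta(dm^2R^2/\bar\varepsilon^2)$ calls whenever $0<\bar\varepsilon\leqslant mR/23$. So the single method (9) is exactly optimal in iterations in large dimension, and optimal in calls up to a constant in every dimension.

*Accelerated smoothing scheme.* In moderate dimension, smoothing combined with acceleration saves iterations. We show that this remains true up to the floor. Choose

$$N=\Big\lceil\frac{9d^{1/4}MR}{\bar\varepsilon}\Big\rceil,\qquad B=\Big\lceil\frac{160\,dM^2R^2}{N\bar\varepsilon^2}\Big\rceil,\qquad \gamma=\frac{\bar\varepsilon^2}{4M\varepsilon},\qquad \mu=\frac\varepsilon{R^2}.$$

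Put $\beta=\pi/(2N)$, $A_t=\sin^2\beta t$, $C_t=1-A_t$ and $\alpha_t=A_{t+1}-A_t$. Starting from $x^0=z^0=0$, compute for $0\leqslant t<N$

$$y^t=\frac{A_tx^t+\alpha_tz^t}{A_{t+1}},\quad z^{t+1}=\Pi_Q\Big(z^t-\frac{\alpha_t}{\mu C_t}g^t\Big),\quad x^{t+1}=\frac{A_tx^t+\alpha_tz^{t+1}}{A_{t+1}}.\tag{15}$$

Here $g^t$ is the mean of $B$ independent $l_2$ randomizations of $f_\delta(\cdot,\xi)$ at $y^t$.

**Theorem 3.** *Let Assumptions 1–3 hold and $\Delta R<\varepsilon\leqslant MR$. Then the method (15) satisfies $\mathbb Ef(x^N)-f^*\leqslant\varepsilon$, with*

$$N\leqslant\frac{10\,d^{1/4}MR}{\sqrt{\varepsilon^2-\Delta^2R^2}},\qquad T\leqslant\frac{340\,dM^2R^2}{\varepsilon^2-\Delta^2R^2}.$$

**Proof.** The bounds on $N$ and $T=2BN$ follow from $\bar\varepsilon\leqslant MR$. By Lemmas 1 and 2,

$$g^t=\nabla f_\gamma(y^t)+\nabla\delta_\gamma(y^t)+\zeta^t,$$

where $\|\nabla\delta_\gamma\|\leqslant\Delta$, and $\zeta^t$ is conditionally centered with $\mathbb E\|\zeta^t\|^2\leqslant\sigma^2:=4dM^2/B$.

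The function $\varphi=f_\gamma-f_\gamma(x_*)$ is convex, and its gradient is Lipschitz with constant $L=\sqrt dM/\gamma$. The choice of $N$ ensures $8L\beta^2\leqslant\mu$. Also

$$\alpha_t=\int_{\beta t}^{\beta(t+1)}2\sin u\cos u\,du\leqslant2\beta\sqrt{A_{t+1}C_t}.$$

Hence $L\alpha_t^2/(2A_{t+1})\leqslant\mu C_t/4$ and $\alpha_t^2/C_t\leqslant4\beta^2$.

Write $w^t=z^t-x_*$ and $J_t=\|z^{t+1}-z^t\|^2$. Smoothness and convexity at $y^t$ give

$$A_{t+1}\varphi(x^{t+1})\leqslant A_t\varphi(x^t)+\alpha_t\langle\nabla f_\gamma(y^t),w^{t+1}\rangle+\tfrac{\mu C_t}4J_t.$$

We bound the three parts of the inner product by the projection inequality and Young's inequality:

$$\begin{aligned}
\alpha_t\langle g^t,w^{t+1}\rangle&\leqslant\tfrac{\mu C_t}2\big(\|w^t\|^2-\|w^{t+1}\|^2-J_t\big),\\
-\alpha_t\langle\nabla\delta_\gamma(y^t),w^{t+1}\rangle&\leqslant\tfrac{\mu\alpha_t}2\|w^{t+1}\|^2+\tfrac{\alpha_t\Delta^2}{2\mu},\\
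-\alpha_t\mathbb E\langle\zeta^t,w^{t+1}\rangle=-\alpha_t\mathbb E\langle\zeta^t,z^{t+1}-z^t\rangle&\leqslant\tfrac{\mu C_t}4\mathbb EJ_t+\tfrac{4\beta^2\sigma^2}\mu.
\end{aligned}$$

The terms with $J_t$ cancel, and $C_t-\alpha_t=C_{t+1}$. Thus $\mathbb E\big[A_t\varphi(x^t)+\frac{\mu C_t}2\|w^t\|^2\big]$ grows in one step by at most $\alpha_t\Delta^2/(2\mu)+4\beta^2\sigma^2/\mu$. Since $A_0=0$ and $A_N=1$,

$$\mathbb E\varphi(x^N)\leqslant\frac{\mu R^2}2+\frac{\Delta^2}{2\mu}+\frac{\pi^2\sigma^2}{\mu N}\leqslant\Big(\varepsilon-\frac{\bar\varepsilon^2}{2\varepsilon}\Big)+\frac{\bar\varepsilon^2}{4\varepsilon}.$$

By Lemma 1, passing from $f_\gamma$ to $f$ adds at most $\gamma M=\bar\varepsilon^2/(4\varepsilon)$. □

For $\Delta\leqslant\varepsilon/(2R)$, Theorem 3 gives the complexities of [1, 3] at a noise level larger than that of [1] by a factor of order $\sqrt d$. For $\Delta\leqslant M/2$ and $\bar\varepsilon\leqslant mR/23$, its number of calls is optimal by Theorem 2, however close $\Delta$ is to $\varepsilon/R$.

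**Remark 1** (Smooth setting). If in addition $\nabla f$ is $L$-Lipschitz, then so is $\nabla f_\gamma$. The proof of Theorem 3 then works with $N=\lceil\pi\sqrt{2LR^2/\varepsilon}\rceil$ for every $\Delta<\varepsilon/R$. Only the batch size grows near the floor. The growth of the iteration count in (3) is therefore an effect of non-smoothness.

**Remark 2** (Inexact subgradients). Suppose the oracle returns a subgradient of $f$ with an error of norm at most $\Delta$, which may be chosen during the run. The proof of Lemma 4 applies with $f$ in place of $f_\gamma$, and gives error $\varepsilon_N$ after $N$ calls. For the converse, let the oracle return $\sum_i\partial_iS(\tilde v)\nabla\tilde v_i$, with $\chi'=0$ on $[-\tau,\tau]$ and $\nabla v_{N+1}=0$ on $B_2^d(R)$. By the proof of Lemma 5, this vector is within $(1+\kappa)\Delta$ of a subgradient, and at $t$-blind points it is determined by $b_0,\dots,b_t$. So Lemma 6 applies as well, and $\varepsilon_N$ is the exact high-dimensional minimax error in this model too.

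## §5. Numerical illustration

When $\varepsilon\ll MR$, noise of level $\Delta=\theta\varepsilon/R$ multiplies the optimal number of iterations by approximately $\Phi(\theta)$. The table compares this with the factor $(1-\theta)^{-2}$ that would follow from the additive bound $MR/\sqrt N+\Delta R$. The entries are values of the formulas, not simulation results.

| $\theta$ | 0.1 | 0.25 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| exact factor $\Phi(\theta)$ | 1.15 | 1.46 | 2.45 | 16.5 | 193 |
| additive bound | 1.23 | 1.78 | 4 | 100 | 10000 |

## §6. Conclusion

We have determined what Lipschitz noise costs in non-smooth convex black-box optimization. In large dimension the optimal error after $N$ iterations is given by (2), and it approaches the floor $\Delta R$ at the rate $1/N$. In every dimension $d\geqslant2$, the floor and the error due to a finite number of calls add in squares.

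Two cases are not settled here. We do not determine the iteration complexity in moderate dimension, where noise-free parallel methods faster than (15) are known [15]. The lower bound of Theorem 2 uses a stochastic objective, so it does not give the oracle complexity for deterministic ones.
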